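\documentclass[reprint,amsmath,amssymb,aps,prb,floatfix]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\Og}{\mathrm{O}}

\begin{document}

\title{Completeness of Density Correlations and the Rank of the Symmetry Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symmetric descriptors of a group of particles are usually built by expanding its density up to an angular resolution $L$ and forming invariant correlations up to an order $\nu$.
We determine, up to a logarithmic factor, how fast $\nu$ must grow with $L$ for these descriptors to identify every discretized density up to symmetry.
For any fixed compact Lie group of rank $r\ge1$, order $O(L^r\log L)$ is sufficient, and order proportional to $L^r$ is necessary in the worst case.
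The constants depend on the group, but not on the number of particles, species or radial functions.
The exponent is therefore the \emph{rank} of the group, whereas earlier general bounds involve its dimension.
It equals two for atoms with independently rotating spins and $\lfloor d/2\rfloor$ for point clouds in $d$ dimensions, and it drops by one for every two independent tagged particles that are held fixed.
The same order suffices to span all symmetry-allowed tensors of resolution at most $L$.
The proof shows that correlations of order $O(\log L)$ provide a partial frame, whose remaining continuous symmetries act on the density as an abelian group.
As a consequence, beyond order $O(L\log L)$ every degeneracy is a change in the phases of the Fourier components along a single maximal torus.
\end{abstract}

\maketitle

Machine-learning models of matter rely on a description of particle arrangements that respects the symmetries of the problem.
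A widespread strategy is to expand the density of the neighbors of an atom on a finite basis, and to combine products of $\nu$ expansion coefficients into invariants \cite{bartok,shapeev,drautz,dusson}.
The construction is not specific to rotations in three dimensions.
It has been extended to atoms that carry magnetic moments \cite{drautzspin} and to particles on which a general Lie group acts \cite{batatia}.
In each case one would like the descriptors to be \emph{complete}, so that two densities have the same descriptors only if a symmetry maps one to the other.

Correlations of low order do not have this property.
There are distinct atomic environments with the same power spectrum and bispectrum \cite{pozd}, and even with the same correlations through seven neighbors \cite{domina}.
Nigam, Pozdnyakov, Huguenin-Dumittan and Ceriotti \cite{nigam} restored completeness by tagging two neighbors, which fix a coordinate frame, so that the resolution of the density is the only parameter left to converge.
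One of their motivations was that ordinary correlations have two such parameters, the order and the resolution, with little guidance on how to balance them.

Invariant theory guarantees that some finite order is complete at each resolution $L$, but its general estimates involve powers of $L$ at least as large as the dimension of the group \cite{derksen}.
For point clouds in $d$ dimensions this is $d(d-1)/2$.
Here we show that the correct exponent is the rank, that is, the number of independent commuting rotations, which in this example is $\lfloor d/2\rfloor$.
The reason is that the density can do much of the work of the tagged atoms by itself, at a very low correlation order.

To state the result, fix a compact Lie group $G$, possibly disconnected, and an invariant inner product on its Lie algebra $\fg$.
A discretized density is a vector $x$ in a finite-dimensional real orthogonal representation $V$.
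The \emph{resolution} of $V$ is the largest operator norm on $V$ of a unit element of $\fg$.
For $\Og(3)$ this is the usual $l_{\max}$.
Radial functions and chemical species only change the multiplicities in $V$, which we leave unrestricted.
Invariant correlations of order at most $\nu$, with all intermediate couplings retained, span the invariant polynomials of degree at most $\nu$ on $V$.
We write $x\sim_\nu y$ when all of them agree on $x$ and $y$.
Their equivariant counterparts, polynomial maps that commute with $G$, are called \emph{covariants}.
Let $\nu_G(L)$ be the smallest $\nu$ such that $x\sim_\nu y$ implies $y\in Gx$, for all $x,y$ in every representation of resolution at most $L$.

\begin{theorem}\label{thm:main}
Let $G$ have rank $r\ge1$. There are constants $c,C>0$, depending only on $G$ and the inner product, such that for all $L\ge2$
\begin{equation}\label{eq:main}
cL^r\le\nu_G(L)\le CL^r\log L .
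\end{equation}
Moreover, let $V$ and $W$ have resolution at most $L$, and let $x\in V$. Every vector of $W$ that is fixed by the stabilizer of $x$ is the value at $x$ of a covariant of degree at most $CL^r\log L$.
\end{theorem}

No genericity is assumed, so the statement covers symmetric densities and densities in which most angular channels vanish.
Completeness refers to the coefficient vector $x$: information that was lost in the discretization cannot be recovered at any order.

The lower bound is easiest to understand for rotations about one axis.
Suppose that a density contains only the frequencies $\pm1$ and $\pm m$.
The first invariant that sees their relative phase is $x_1^m\bar x_m$, of order $m+1$.
This selection rule is also behind the coaxial rings of Ref.~\cite{domina}.
With $r$ commuting rotations the frequencies are vectors in $\Z^r$, and the mechanism can be chained. Take
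\begin{equation}\label{eq:chain}
b_0=e_1,\qquad b_i=e_{i+1}-me_i,\qquad b_r=-me_r ,
\end{equation}
where $1\le i<r$ and the $e_i$ are the unit vectors.
Every integer relation between these frequencies is a multiple of $\sum_{i=0}^r m^{r-i}b_i=0$, so one phase stays invisible through order $m^r$.

The upper bound says that the noncommuting directions of the group add almost nothing to this difficulty.
Given a maximal torus $T\subset G$, decompose $x=\sum_ax_a$ into its complex Fourier components, or weight components, along $T$.
We call $\sum_at_ax_a$ a \emph{twist} of $x$ if $|t_a|=1$ and $t_{-a}=\bar t_a$.
The phase $t_a$ is the same in all radial, angular and chemical channels.

\begin{theorem}\label{thm:frame}
For $G$ as above there are a constant $C$ and a fixed representation $U$ with the following properties. Let $V$ have resolution at most $L$, with $L\ge2$, and let $x\in V$.

(a) There is a covariant $u:V\to U$ of degree at most $C\log L$, chosen depending on $x$, such that the identity component $K$ of the stabilizer of $u(x)$ has a commutator subgroup $[K,K]$ that fixes $x$.

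(b) There is a maximal torus $T$, depending only on $x$, such that every $y$ with $x\sim_\nu y$ and $\nu\ge CL\log L$ is equivalent under $G$ to a twist of $x$ along $T$.
\end{theorem}

The tensor $u(x)$ plays the role of the tagged atoms in Ref.~\cite{nigam}.
To build it, we couple $x$ with itself and discard all outputs of resolution above a multiple of $\sqrt L\log L$.
What is retained still determines, to high accuracy, the modulus of the overlap of $x$ with every coherent state.
A symmetry of the retained part can therefore only change phases, and we show that a connected semisimple group cannot act in this way unless it fixes $x$.
After about $\log_2\log L$ repetitions the resolution is bounded, while the degree is only $O(\log L)$.
Relative to the resulting frame the problem is abelian, and it remains to measure the phases without paying a further power of $L$.
Full proofs are given in the Supporting Information.

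\begin{table}[b]
\caption{\label{tab}Rank of the symmetry group in several settings. Order $O(L^r\log L)$ is complete in each of them. For every integer $L\ge4$, each also admits two inequivalent finite clouds of identical particles whose coefficients with $l\le L$ are inequivalent, yet have the same correlations through order $(L-1)^r$. In the last row the $N\le d-2$ tags are linearly independent, labeled and held fixed.}
\begin{ruledtabular}
\begin{tabular}{lcc}
System & Group & $r$\\ \hline
Atoms & $\Og(3)$ & $1$\\
Atoms with decoupled spins & $\Og(3)\times\Og(3)$ & $2$\\
Points in $\R^d$, $d\ge2$ & $\Og(d)$ & $\lfloor d/2\rfloor$\\
Points in $\R^d$ with $N$ tags & $\Og(d-N)$ & $\lfloor (d-N)/2\rfloor$\\
\end{tabular}
\end{ruledtabular}
\end{table}

Table~\ref{tab} lists some consequences.
When spins can be rotated independently of positions, as in the absence of spin--orbit coupling, the worst-case order goes from nearly linear to nearly quadratic in $L$.
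The last row measures what is gained by tagging.
Descriptors that depend arbitrarily on $N$ tagged particles, and polynomially on the density, amount to the invariants of the subgroup that fixes the tags.
Each pair of tags removes one power of $L$.
In three dimensions a single fixed tag leaves the exponent unchanged, while the two tags of Ref.~\cite{nigam} reduce the rank to zero.
The lower bound in this row concerns one labeled tuple of tags, and does not apply to a model that pools nonlinear functions over all tuples.

Theorem~\ref{thm:main} also answers the question of how depth should scale with resolution.
A network whose layers form all equivariant bilinear products, without truncation, reaches order $2^t$ after $t$ layers.
The least depth at which its invariants are complete is therefore $r\log_2L+O(\log\log L)$ as $L\to\infty$.
Any continuous invariant property on a compact invariant set is then a continuous function of these invariants, and $2\dim V+1$ generic linear combinations of them are enough \cite{dym}.
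By the second part of the theorem and an invariant partition of unity, continuous tensorial properties of resolution at most $L$ can be uniformly approximated on such a set by covariants of degree $O(L^r\log L)$ with invariant coefficients.

To summarize, for every compact symmetry group of positive rank the correlation order needed for completeness at resolution $L$ is $L^{r+o(1)}$, and the degeneracies that survive beyond order $O(L\log L)$ are all twists.
We do not know whether the logarithm in Eq.~\eqref{eq:main} can be removed for every group, and we have not made the constants explicit.
These are worst-case statements: generic densities are often identified at much lower order \cite{kakarala,edidin,bendory}.
For the design of models, they single out the commuting rotations as the part of the symmetry that is expensive to treat by correlations, and hence the part that is most worth removing with tags.

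\section*{Supporting Information}
Section~\ref{sec:notation} collects the notation, and Section~\ref{sec:proof} proves the upper bounds.
Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:lower} proves the lower bounds, including those of Table~\ref{tab}.

\onecolumngrid
\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Summary of notation and standard facts}\label{sec:notation}

Throughout, $L\ge2$, and $c,C$ denote positive constants that depend only on $G$ and the inner product and may change from line to line.
We write $G^0$ for the identity component, $G_x$ for a stabilizer, $W^H$ for the vectors fixed by a subgroup $H$, and $V_\Cc$ for the complexification of $V$.
Hermitian products are antilinear in the first argument.
The resolution of a representation equals the largest norm of one of its weights.

The resolution of a \emph{vector} is that of the smallest subrepresentation containing it.
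This applies in particular to operators and to polynomial maps, on which $G$ acts by $(gp)(z)=g\,p(g^{-1}z)$.
The following rules are immediate from the definition.
Resolution does not increase under sums or equivariant linear maps.
It is subadditive under tensor products, and hence under products of operators or of polynomials.
An operator that commutes with $G^0$ has resolution zero.
An element of $\fg$, viewed as an operator on any representation, has resolution at most $c_0$, the resolution of the adjoint representation.

The \emph{size} of a polynomial map is the larger of its degree and its resolution.
A product of a bounded number of polynomials of size $O(\Lambda)$ has size $O(\Lambda)$, and so does a sum of arbitrarily many.

Let $M$ be an irreducible complex representation of $G^0$ of resolution $R$.
The Casimir operator $\mathcal C=-\sum_iE_i^2$, with $E_i$ an orthonormal basis of $\fg$, acts on $M$ as a scalar satisfying
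\begin{equation}\label{eq:casimir}
R^2\le\mathcal C\le R^2\dim G .
\end{equation}
If $R\le L$, the Weyl dimension formula gives $\dim M\le L^C$.

We also use three classical facts about a fixed representation of a compact Lie group \cite{dk,bredon}.
Its invariant polynomials separate orbits and form a finitely generated algebra.
Its covariants with values in another fixed representation form a finitely generated module over that algebra.
Finally, only finitely many conjugacy classes of subgroups occur as stabilizers.

\section{Proof of Completeness}\label{sec:proof}

The argument has four steps.
We construct the frame $u$, show how to compute relative to it, measure the remaining phases, and assemble the separating invariants.
The case $x=0$ is settled by the invariant $\|y\|^2$ and by constant covariants, so we assume $x\ne0$.

\subsection{A Partial Frame from Correlations of Logarithmic Order}

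For $x\in V$, let $Q_R(x)$ be the orthogonal projection of $xx^{\mathsf T}\in\operatorname{End}(V)$ onto the operators of resolution at most $R$.
This is a quadratic covariant.

\begin{lemma}\label{lem:descent}
There is a constant $C_1$ with the following property. If $V$ has resolution at most $L$ and $R=C_1\sqrt L\log L$, then every compact connected semisimple subgroup of $G$ that fixes $Q_R(x)$ also fixes $x$.
\end{lemma}

\begin{proof}
A compact semisimple Lie algebra is spanned by subalgebras isomorphic to $\mathfrak{su}(2)$.
It is therefore enough to consider $X_1,X_2,X_3\in\fg$, with $[X_1,X_2]=X_3$ and cyclic permutations, that annihilate $Q_R(x)$, and to show that they annihilate $x$.
The eigenvalues of $\operatorname{ad}X_j$ have modulus at most $\dim G/2$, and $X\mapsto\|\operatorname{ad}X\|$ is a norm on $[\fg,\fg]$.
Hence $X_j$ has operator norm at most $CL$ on $V$, uniformly over all such triples.
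The operator $\Omega=-\sum_jX_j^2$ is positive semidefinite and commutes with each $X_j$. Its nonzero eigenvalues are at least $3/4$.

Suppose that $\Omega x\ne0$.
Decompose $V_\Cc$ orthogonally into irreducible representations of $G^0$, and choose a summand $M$, with projector $\Pi$, for which $\Omega\Pi x\ne0$.
Let $f$ be the unit vector along $\Omega\Pi x$, so that $\langle f,\Omega f\rangle\ge3/4$.

If an operator $A'$ has resolution at most $R$, then
$\langle x,[X_j,A']x\rangle=\operatorname{tr}([X_j,A']Q_R(x))=0$.
Taking $A'=\Pi\Omega A\Omega\Pi$ gives
\begin{equation}\label{eq:stationary}
\langle f,[X_j,A]f\rangle=0\qquad\text{for every $A$ of resolution at most }R-4c_0 .
\end{equation}

Let $v_0$ be a unit highest-weight vector of $M$.
By Schur orthogonality,
\[
\int_{G^0}\langle f,gv_0\rangle\langle gv_0,\Omega f\rangle\,dg=\frac{\langle f,\Omega f\rangle}{\dim M}\ge\theta,\qquad\theta:=\frac{3}{4\dim M}\ge L^{-C}.
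\]
Choose a coherent state $v=gv_0$ at which the integrand has real part at least $\theta$.
Write $\alpha(B)=\langle v,Bf\rangle$, $\alpha=\alpha(1)$ and $\alpha_j=\alpha(X_j)$.
Since $|\alpha(\Omega)|\le CL^2$, we have
\begin{equation}\label{eq:large}
\operatorname{Re}\big(\bar\alpha\,\alpha(\Omega)\big)\ge\theta,\qquad|\alpha|\ge c\theta/L^2 .
\end{equation}

We next approximate the projector $vv^*$ by an operator of low resolution.
Fix once and for all an element $Y_0$ of the Cartan subalgebra on which all positive roots are at least one, and put $Y=\operatorname{Ad}_gY_0$.
On $M$, the Hermitian operator $-iY$ has $v$ as its top eigenvector, with a spectral gap of at least one, and its spectrum lies in an interval of length $CL$.
A rescaled Chebyshev polynomial of degree $n$ equals one at the top eigenvalue and has modulus at most $2e^{-cn/\sqrt L}$ on the rest of the spectrum.
Thus, for any prescribed constant $C_2$, there is a polynomial $P$ in $Y$, of degree $O(\sqrt L\log L)$, with $\|P-vv^*\|\le L^{-C_2}$ on $M$.

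If $C_1$ is large enough in terms of $C_2$, Eq.~\eqref{eq:stationary} applies to $A=PB$ for $B\in\{1,X_1,X_2,X_3\}$.
As $X_j$ is skew-adjoint, it reads $\langle X_jf,PBf\rangle+\langle f,PBX_jf\rangle=0$.
Replacing $P$ by $vv^*$ gives
\begin{equation}\label{eq:approx}
\big|\bar\alpha_j\,\alpha(B)+\bar\alpha\,\alpha(BX_j)\big|\le\varepsilon,\qquad\varepsilon:=CL^{2-C_2}.
\end{equation}
We use this estimate in three ways.

First, take $B=X_j$ and sum over $j$. Together with Eq.~\eqref{eq:large}, this gives
\begin{equation}\label{eq:moves}
\textstyle\sum_j|\alpha_j|^2\ge\theta-3\varepsilon .
\end{equation}
Second, take $B=1$.
The numbers $\zeta_j=\bar\alpha\alpha_j$ satisfy $|\operatorname{Re}\zeta_j|\le\varepsilon/2$ and $|\zeta_j|\le CL$, so that
\[
|\alpha|^2\,|\operatorname{Im}(\bar\alpha_1\alpha_2)|=|\operatorname{Im}(\bar\zeta_1\zeta_2)|\le CL\varepsilon .
\]
Third, subtract the cases $(j,B)=(2,X_1)$ and $(j,B)=(1,X_2)$.
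The relation $[X_1,X_2]=X_3$ yields
\[
|\zeta_3|\le2|\operatorname{Im}(\bar\alpha_1\alpha_2)|+2\varepsilon .
\]
The last two displays and their cyclic permutations show that $|\alpha|^3|\alpha_j|\le CL\varepsilon$ for every $j$.
For a sufficiently large constant $C_2$ this contradicts Eqs.~\eqref{eq:large} and \eqref{eq:moves}, because $\theta\ge L^{-C}$.
Hence $\Omega x=0$, and all three $X_j$ annihilate $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frame}(a)]
Apply Lemma~\ref{lem:descent} repeatedly.
After $i$ steps we have a covariant of degree $2^i$ with values in a representation of resolution at most $e^{\lambda_i}$, where
\[
\lambda_0=\log L,\qquad\lambda_{i+1}=\frac{\lambda_i}{2}\Big(1+\frac{2\log(C_1\lambda_i)}{\lambda_i}\Big).
\]
Choose a constant $\lambda_*\ge1$ above which $\lambda_{i+1}\le3\lambda_i/4$, and stop at the first index $n$ with $\lambda_n<\lambda_*$.
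Since the $\lambda_i$ decrease geometrically until then, the product of the factors in parentheses is bounded by a constant.
If $n\ge1$, it follows that $\lambda_*\le\lambda_{n-1}\le C2^{-n}\lambda_0$.
In all cases $2^n\le C\log L$.
Call the resulting covariant $\tilde u$.
By applying the lemma to the steps in reverse order, any compact connected semisimple subgroup that fixes $\tilde u(x)$ fixes $x$.

It remains to make the target independent of $V$.
There are finitely many irreducible real representations $\sigma$ of resolution at most $e^{\lambda_*}$. Let $U$ contain $\dim\sigma$ copies of each.
The images of $\tilde u(x)$ under all equivariant linear maps to $\sigma$ form a subspace of $\sigma$, which is spanned by $\dim\sigma$ of them.
Composing $\tilde u$ with these maps gives $u:V\to U$ such that $u(x)$ and $\tilde u(x)$ have the same stabilizer.
If $K$ is the identity component of this stabilizer, then $[K,K]$ is compact, connected and semisimple, so it fixes $x$.
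\end{proof}

\subsection{Computing Relative to the Frame}

Let $u_0=u(x)$, $H=G_{u_0}$ and $K=H^0$.
After moving $x$ by an element of $G$, we may assume that $H$ belongs to a fixed finite list of representatives of the stabilizers in $U$.
Constants that depend on $H$, such as the index $[H:K]$, then depend only on $G$.
For a polynomial map $p:V\to W$, define its $H$-average by $p^H(z)=\int_Hh^{-1}p(hz)\,dh$.

\begin{lemma}\label{lem:transfer}
If $p:V\to W$ has size at most $\Lambda$, with $\Lambda\ge1$, there is a covariant $P:V\to W$ of degree at most $C\Lambda\log L$ such that $P(z)=p^H(z)$ whenever $u(z)=u_0$.
\end{lemma}

\begin{proof}
We claim that, if $E$ has resolution at most $\Lambda$, every $w\in E^H$ equals $F(u_0)$ for a covariant $F:U\to E$ of degree at most $C\Lambda$.
The lemma follows by taking $w=p^H$, inside the representation $E$ that it generates, and setting $P(z)=F(u(z))(z)$.
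This map is equivariant and has degree at most $\Lambda+C\Lambda\deg u$.

We first treat a \emph{fixed} $E$.
The map $gu_0\mapsto gw$ is well defined and continuous on the orbit of $u_0$.
Polynomial approximation followed by averaging over $G$ shows that the values of covariants at $u_0$ are dense in $E^H$, and hence fill it.
These values are spanned by those of finitely many module generators, whose degrees do not depend on $u_0$.

To obtain the linear dependence on $\Lambda$, embed $G$ in a group of real orthogonal $n\times n$ matrices.
Every matrix coefficient of a representation of resolution at most $\Lambda$ is a polynomial of degree at most $C\Lambda$ in the entries of $g$.
Indeed, subdividing the dominant cone into finitely many rational simplicial cones shows that a dominant weight of norm at most $\Lambda$ is a sum of at most $C\Lambda$ members of a fixed finite set of dominant weights.
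The corresponding representation of $G^0$ thus occurs in $\tau^{\otimes j}$ for a fixed representation $\tau$ of $G$ and some $j\le C\Lambda$.
By Frobenius reciprocity, any irreducible representation of $G$ containing it occurs in $\tau^{\otimes j}\otimes\Cc[G/G^0]$.
The matrix coefficients of the two fixed representations are polynomials of bounded degree.

Consequently $g\mapsto gw$ extends to a polynomial map $\Phi:\R^{n\times n}\to E$ of degree at most $C\Lambda$.
After averaging we may assume that $\Phi(gAh)=g\Phi(A)$ for $g\in G$ and $h\in H$, while still $\Phi(1)=w$.
The polynomials on $\R^{n\times n}$ that are invariant under right multiplication by $H$ form a graded algebra generated in bounded degree.
Let $\xi:\R^{n\times n}\to E_0$ have as coordinates a homogeneous basis of these invariants, in all positive degrees up to that bound.
Left multiplication makes $E_0$ a fixed representation of $G$ and makes $\xi$ equivariant, with $\xi(1)\in E_0^H$.
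Because of the grading, $\Phi=\Psi\circ\xi$ for a polynomial map $\Psi$ of degree at most $C\Lambda$, which can be made equivariant by averaging.
By the fixed case, $\xi(1)=F_0(u_0)$ for a covariant $F_0$ of bounded degree.
Then $F=\Psi\circ F_0$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:zeros}
Let $p\ge0$ be a real polynomial on $V$ of size at most $\Lambda$, with $\Lambda\ge1$, whose zero set $\mathcal Z$ is $K$-invariant and contains $x$.
If $x\sim_\nu y$ with $\nu\ge C\Lambda\log L$, then $y\in G\mathcal Z$.
\end{lemma}

\begin{proof}
Invariants of bounded degree separate the orbits in $U$, and their compositions with $u$ have degree $O(\log L)$.
We can therefore move $y$ by an element of $G$ so that $u(y)=u_0$.
Let $\tilde p(z)=\prod_hp(h^{-1}z)$, with $h$ running over representatives of $H/K$.
This polynomial is nonnegative, has size at most $C\Lambda$, and has zero set $H\mathcal Z$.
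Lemma~\ref{lem:transfer} gives $\tilde p^H(y)=\tilde p^H(x)=0$.
A nonnegative continuous function with zero average vanishes, so $\tilde p(y)=0$.
\end{proof}

\subsection{Measuring the Remaining Phases}

Since $[K,K]$ fixes $x$, we can write $x=\sum_{a\in S}x_a$, where $S$ is a set of distinct characters of $K$ and the vectors $x_a\in V_\Cc$ are nonzero.
We write characters additively and denote their values by $g^a$, so that $gx_a=g^ax_a$.
Reality gives $S=-S$ and $x_{-a}=\bar x_a$.
Identify the character group of $K$ with $\Z^q$, where $q\le r$.
Characters that occur in a representation of $G$ of resolution at most $L$ satisfy $|a|\le C_3L$ for a constant $C_3\ge1$.
Put $s=|S|$, and note that $s\le CL^q$.

Let $\mathcal T$ be the set of vectors $x(t)=\sum_at_ax_a$ with $|t_a|=1$ and $t_{-a}=\bar t_a$.
In terms of the linear forms $\ell_a(z)=\langle x_a,z\rangle/\|x_a\|^2$, it is the zero set in $V$ of
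\begin{equation}\label{eq:pzero}
p_0(z)=\Big\|z-\sum_a\ell_a(z)x_a\Big\|^2+\sum_a\big(|\ell_a(z)|^2-1\big)^2,
\end{equation}
which has size at most $CL$.

\begin{proof}[Proof of Theorem~\ref{thm:frame}(b)]
Lemma~\ref{lem:zeros}, applied to $p_0$, gives $y\in G\mathcal T$.
Let $T$ be a maximal torus containing the connected center of $K$.
Distinct characters of $K$ remain distinct on its connected center.
The weight decomposition of $x$ along $T$ therefore refines $x=\sum_ax_a$, and each element of $\mathcal T$ is a twist along $T$.
\end{proof}

A \emph{word} is a sequence $\omega=(a_1,\dots,a_j)$ of elements of $S$.
Its length is $j$, its sum is $\sum_ia_i$, and we set $t^\omega=\prod_it_{a_i}$.
Let $\Gamma\subset\Z^q$ be the lattice generated by $S$.
The next lemma shows that the words we need become shorter as $s$ grows.
This will offset the cost of isolating one frequency out of $s$.

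\begin{lemma}\label{lem:words}
There is an integer $k\le CL^q/s$ with the following properties.

(i) Every $b\in\Gamma$ with $|b|\le C_3L$ is the sum of a word of length at most $k$.

(ii) If $x(t)\in\mathcal T$ and $t^\omega=1$ for all words of sum zero and length at most $k$, then $x(t)\in Kx$.
\end{lemma}

\begin{proof}
If $S=\{0\}$, take $k=1$.
Otherwise let $q'$ be the rank of $\Gamma$, and choose $\beta_1,\dots,\beta_{q'}\in S$ spanning a parallelepiped of maximal volume $\Delta$. Then $\Delta\le CL^q$.
By Cramer's rule, every $a\in S$ has coordinates in $[-1,1]$ in this basis.
The sublattice $\Gamma_0$ generated by the $\beta_i$ has index at most $\Delta$ in $\Gamma$, because $\Gamma$ has covolume at least one in its span.
Each coset of $\Gamma_0$ contains at most $3^q$ elements of $S$. In particular, $s\le3^q\Delta$.

In the Cayley graph of $\Gamma/\Gamma_0$ generated by $S$, a ball of radius one has at least $s/3^q$ vertices.
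The balls around every third vertex of a shortest path are disjoint, so the diameter is at most $D:=3^{q+1}\Delta/s$.
For each coset $\gamma$, fix a word $\omega_\gamma$ of length at most $D$ whose sum $\sigma_\gamma$ lies in $\gamma$, taking the empty word for $\gamma=0$.
Every $b\in\Gamma$ has a unique expression $b=\sigma_\gamma+\sum_in_i\beta_i$ with integers $n_i$.
If $|b|\le C_3L$, Cramer's rule gives $|n_i|\le D+CL^q/\Delta\le CL^q/s$.
Since $S=-S$, this proves (i).

For (ii), use the same expression to define $\chi(b)=t^{\omega_\gamma}\prod_it_{\beta_i}^{n_i}$ on all of $\Gamma$.
For $a\in S$, the vector $\sigma_\gamma+a-\sigma_{\gamma+a}$ lies in $\Gamma_0$ and has coordinates of modulus at most $2D+1$.
Writing it in terms of the $\beta_i$ produces a word of sum zero and length at most $(q+1)(2D+1)\le CL^q/s$.
The hypothesis, applied to these words, says that $\chi(b+a)=\chi(b)t_a$ for all $b\in\Gamma$ and $a\in S$.
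As $\chi(0)=1$, it follows that $\chi$ is a character of $\Gamma$ with $\chi(a)=t_a$.
It extends to $\Z^q$, and by duality it has the form $\chi(b)=g^b$ with $g\in K$.
Thus $x(t)=gx$.
\end{proof}

\begin{lemma}\label{lem:phases}
Let $\omega$ be a word of length $j\le k$ whose sum $b$ satisfies $|b|\le C_3L$.
There is a complex polynomial $m_\omega$ on $V$, of size at most $CL^r$, such that $m_\omega(x(t))=t^\omega$ on $\mathcal T$.
\end{lemma}

\begin{proof}
If $q\le r-1$, the product $\prod_i\ell_{a_i}$ has size at most $kL\le CL^r$, as required.

Suppose that $q=r$.
The rank of $K$ is $q$ plus the rank of $[K,K]$, so $K$ is a maximal torus. Let $\ft$ be its Lie algebra.
For each $a\in S$, choose the projector $\Pi_a$ onto an irreducible $G^0$-summand of $V_\Cc$ for which $v_a=\Pi_ax_a$ is nonzero.
Choose also $Y\in\ft$ on which the weights in $S$ take distinct values.
Multiplying $\Pi_a$ by a Lagrange interpolation polynomial in $Y$ of degree $s-1$ gives an operator $B_a$, of resolution at most $c_0s$, with
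\[
B_a\,x(t)=t_av_a .
\]

We claim that $v=v_{a_1}\otimes\dots\otimes v_{a_j}$ has a nonzero orthogonal projection $v'$ onto the vectors of resolution at most $CL^r$.
Granting this, set
\[
m_\omega(z)=\langle v',B_{a_1}z\otimes\dots\otimes B_{a_j}z\rangle/\|v'\|^2 .
\]
This polynomial has the required values and degree $j$.
It depends multilinearly and equivariantly on the conjugate of $v'$ and on the $B_{a_i}$, apart from the normalization.
Its resolution is therefore at most $CL^r+c_0sk\le CL^r$.

To prove the claim for $r\ge2$, we compute the expectation of the Casimir operator.
In a weight vector, a generator orthogonal to $\ft$ has zero expectation, and the expectations of the generators in $\ft$ are given by the weight.
With inner products taken in $\ft^*$, Eq.~\eqref{eq:casimir} gives
\[
\frac{\langle v,\mathcal Cv\rangle}{\|v\|^2}\le jL^2\dim G+\sum_{i\ne i'}(a_i,a_{i'})\le jL^2\dim G+(b,b)\le CL^{r+2}\le CL^{2r}.
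\]
Some nonzero component of $v$ thus has Casimir eigenvalue at most $CL^{2r}$, and hence resolution at most $CL^r$.

For $r=1$, either $G^0$ is a circle, in which case $v$ itself has resolution at most $CL$, or $\fg=\mathfrak{su}(2)$.
In the second case each factor of $v$ is a multiple of an angular-momentum state $|l,m\rangle$.
Let $J\le CL$ bound all the $l$ and the modulus of the total magnetic number.
We can order the factors so that all partial sums of magnetic numbers have modulus at most $2J$.
To do so, append minus the total, always choose next a term whose sign is opposite to that of the current sum (any term if the sum is zero), and finally delete the appended term.

Now couple the factors one at a time.
If the current state is $|\lambda,\mu\rangle$ and the next factor is $|l,m\rangle$, project onto angular momentum $\lambda+l$ when $\lambda<3J$, and onto $\lambda-l$ otherwise.
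Clebsch--Gordan coefficients in which one angular momentum is the sum of the other two are nonzero for all magnetic numbers allowed by the selection rules \cite{varshalovich}.
In the second alternative these rules hold because $|\mu+m|\le2J\le\lambda-l$.
The procedure ends with a nonzero component of angular momentum at most $4J$, which proves the claim.
\end{proof}

\subsection{Complete Invariants and Covariants}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Summing over the finitely many words of sum zero and length at most $k$, define
\[
p_1(z)=p_0(z)+\sum_\omega|m_\omega(z)-1|^2 .
\]
By Lemma~\ref{lem:phases}, this nonnegative polynomial has size at most $CL^r$.
By Lemma~\ref{lem:words}(ii), its zero set is exactly $Kx$.
Lemma~\ref{lem:zeros} now shows that $x\sim_\nu y$ with $\nu\ge CL^r\log L$ implies $y\in Gx$.
\end{proof}

\begin{proof}[Proof of the statement on covariants in Theorem~\ref{thm:main}]
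Let $w\in W^{G_x}$.
Since $[K,K]\subset G_x$, we can decompose $w=\sum_bw_b$ into nonzero components on which $K$ acts by characters, with $|b|\le C_3L$.
Each $b$ is trivial on $K\cap G_x=\bigcap_{a\in S}\ker a$, and so belongs to $\Gamma$.
Choose a word $\omega(b)$ with sum $b$ as in Lemma~\ref{lem:words}(i), and let
\[
p_2(z)=\operatorname{Re}\sum_bm_{\omega(b)}(z)\,w_b .
\]
This map has size at most $CL^r$, and $p_2(gx)=gw$ for $g\in K$.

The set $Hx$ is a disjoint union of $K$-orbits.
Let $p_3(z)=\prod_hp_1(h^{-1}z)$, where $h$ runs over those representatives of $H/K$ for which $hKx\ne Kx$.
Then $p_3$ is positive on $Kx$ and vanishes on the rest of $Hx$.
If $h\in H$ and $hx\in Kx$, we can write $h=gg'$ with $g\in K$ and $g'\in G_x$, which gives $h^{-1}p_2(hx)=w$.
Hence $(p_3p_2)^H(x)$ is a positive multiple of $w$.
Since $p_3p_2$ has size at most $CL^r$, Lemma~\ref{lem:transfer} completes the proof.
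\end{proof}

\section{Connection to related results}\label{sec:related}

\subsection{Degree bounds in invariant theory}

The closest general result is due to Derksen \cite{derksen}.
For a fixed connected reductive group, it gives degree $O(L^{\dim G})$ for invariants that define the null cone.
The degree of generators, and hence of separating invariants, is then bounded by the square of this quantity times the dimension of the quotient.
That theorem applies to complex representations and to generation of the whole invariant ring, neither of which we address.
For the separation of real orbits, Theorem~\ref{thm:main} lowers the exponent to the rank, with no dependence on $\dim V$.

Bounds with exponent $r$ are classical when the group is itself a torus \cite{wehlau}, and tori have been used to derive lower bounds for larger groups \cite{makam}.
Section~\ref{sec:lower} follows this idea, and we make no claim of novelty for the chain of weights in Eq.~\eqref{eq:chain}.
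The main new ingredient is the reduction in the opposite direction, through Lemma~\ref{lem:descent}.
Its proof draws on the description of operators by their expectations in coherent states \cite{berezin,simon} and on the standard Chebyshev approximation of a spectral projector.
The diameter estimate in Lemma~\ref{lem:words} and the reordering in Lemma~\ref{lem:phases}, which is the one-dimensional Steinitz lemma, are also standard.

\subsection{Other notions of completeness for densities and point clouds}

The bispectrum is complete under rank conditions on the Fourier coefficients \cite{kakarala}, and for generic band-limited signals in several settings \cite{edidin,bendory}.
Theorem~\ref{thm:main} also covers the exceptional signals.
It bears on orbit recovery as well, where the lowest separating order controls how the number of samples grows with the noise \cite{bandeira}.

Hordan, Derksen, Petrache and Dym \cite{hordan} showed that, in fixed dimension, separating clouds of $n$ points requires and is achieved by polynomials of degree $\Theta(n^2)$ in the coordinates.
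That degree is a different parameter from the correlation order, and our bounds do not involve $n$.
Domina and Ceriotti \cite{domina} constructed degenerate environments both at full resolution and for finite cutoffs.
Our bounds grow with $L$, and say nothing about the order needed at infinite resolution.
Abbott \emph{et al.} \cite{abbott} gave examples of symmetric structures for which low-order products of density coefficients fail to provide a complete tensor basis.
The second part of Theorem~\ref{thm:main} gives an order at which all tensors allowed by the symmetry of the discretized density are reached.

\section{Construction of degenerate structures}\label{sec:lower}

\subsection{A general compact group}

Identify the characters of a maximal torus $T$ with $\Z^r$, and let $b_0,\dots,b_r$ be as in Eq.~\eqref{eq:chain}.
Each $b_i$ is an extremal weight of an irreducible representation of $G^0$.
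Inducing to $G$ and forgetting the complex structure gives a real representation $V_i$ of resolution at most $Cm$, with a nonzero vector $v_i$ on which $T$ acts by $b_i$.
Let $\eta\in\fg^{\oplus r}$ list a basis of the Lie algebra of $T$, and put
\[
x_\varphi=(\eta,v_0,\dots,v_{r-1},e^{i\varphi}v_r)\in\fg^{\oplus r}\oplus V_0\oplus\dots\oplus V_r .
\]

Restrict an invariant to the vectors $(\eta,t_0v_0,\dots,t_rv_r)$ with $t_i\in\Cc$.
Since $T$ fixes $\eta$, only monomials $\prod_it_i^{n_i}\bar t_i^{\,n_i'}$ with $\sum_i(n_i-n_i')b_i=0$ can occur.
The vector $n-n'$ must then be an integer multiple of $(m^r,\dots,m,1)$, and it vanishes if the degree is at most $m^r$.
Hence $x_0\sim_{m^r}x_\varphi$ for all $\varphi$.

Only finitely many $\varphi$ modulo $2\pi$ give a vector equivalent to $x_0$.
Indeed, an element $g$ with $gx_0=x_\varphi$ fixes $\eta$, and the stabilizer of $\eta$ is a finite union of cosets $Tg$.
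If two elements of one coset give $\varphi$ and $\varphi'$, then $\tau x_\varphi=x_{\varphi'}$ for some $\tau\in T$.
This forces $\tau^{b_i}=1$ for $i<r$.
The relation between the $b_i$ then gives $\tau^{b_r}=1$, so $\varphi=\varphi'$.

Taking $m=\lfloor cL\rfloor$ proves the lower bound in Eq.~\eqref{eq:main} for large $L$.
The remaining values are covered by decreasing $c$, since $\nu_G(L)\ge1$.

\subsection{Clouds of identical particles}

For $G=\Og(d)$, group $2r$ of the Cartesian coordinates into complex coordinates $z_1,\dots,z_r$.
For $b\in\Z^r$, let $h_b$ be the product over $j$ of $z_j^{b^{(j)}}$ when the entry $b^{(j)}$ is nonnegative, and of $\bar z_j^{\,-b^{(j)}}$ otherwise.
This is a harmonic polynomial of weight $b$ and degree $\sum_j|b^{(j)}|$.
Take $m=L-1\ge3$, and consider on the unit sphere the densities
\[
\rho_\varphi\propto1+\epsilon\Big(\sum_{j=1}^rj|z_j|^2+\sum_{i=0}^{r-1}\operatorname{Re}h_{b_i}+\operatorname{Re}\big(e^{i\varphi}h_{b_r}\big)\Big).
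\]
They are positive for small $\epsilon>0$, have a common normalization, and contain only harmonics with $l\le L$.
Their $l=2$ component comes from the first sum alone, and its stabilizer contains $T$ with finite index.
It plays the role of $\eta$.
The preceding argument therefore shows that $\rho_0$ and $\rho_\varphi$ agree through order $(L-1)^r$, and that they are inequivalent for all but finitely many $\varphi$.

We pass to particles by a theorem of Seymour and Zaslavsky \cite{seymour}.
Given a probability measure of full support on a path-connected space and finitely many continuous integrable functions, not all constant, it provides for every sufficiently large $n$ a set of $n$ points on which the averages of these functions equal their integrals.
Apply it to the harmonics with $l\le L$, for $\rho_0$ and for $\rho_\varphi$, with the same $n$.
This gives two clouds of identical particles on a single shell with the properties stated in Table~\ref{tab}.

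For $N$ tags, use the same construction with the $z_j$ formed from the coordinates orthogonal to the tags, and add the same tagged particles to both clouds.
Their contribution is fixed by $\Og(d-N)$, so it affects neither conclusion.
For spins, work on $S^2\times S^2$, with $z_1$ a complex coordinate of the position and $z_2$ one of the spin.
The components with angular momenta $(2,0)$ and $(0,2)$ then play the role of $\eta$.

\begin{thebibliography}{99}
\bibitem{bartok} A. P. Bart\'ok, R. Kondor, and G. Cs\'anyi, On representing chemical environments, Phys. Rev. B \textbf{87}, 184115 (2013).
\bibitem{shapeev} A. V. Shapeev, Moment tensor potentials: A class of systematically improvable interatomic potentials, Multiscale Model. Simul. \textbf{14}, 1153 (2016).
\bibitem{drautz} R. Drautz, Atomic cluster expansion for accurate and transferable interatomic potentials, Phys. Rev. B \textbf{99}, 014104 (2019).
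\bibitem{dusson} G. Dusson \emph{et al.}, Atomic cluster expansion: Completeness, efficiency and stability, J. Comput. Phys. \textbf{454}, 110946 (2022).
\bibitem{drautzspin} R. Drautz, Atomic cluster expansion of scalar, vectorial, and tensorial properties including magnetism and charge transfer, Phys. Rev. B \textbf{102}, 024104 (2020).
\bibitem{batatia} I. Batatia, M. Geiger, J. Munoz, T. Smidt, L. Silberman, and C. Ortner, A general framework for equivariant neural networks on reductive Lie groups, Adv. Neural Inf. Process. Syst. \textbf{36} (2023).
\bibitem{pozd} S. N. Pozdnyakov, M. J. Willatt, A. P. Bart\'ok, C. Ortner, G. Cs\'anyi, and M. Ceriotti, Incompleteness of atomic structure representations, Phys. Rev. Lett. \textbf{125}, 166001 (2020).
\bibitem{domina} M. Domina and M. Ceriotti, Using large language models to probe the limits of atom-centered structural descriptors, arXiv:2607.26984.
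\bibitem{nigam} J. Nigam, S. N. Pozdnyakov, K. K. Huguenin-Dumittan, and M. Ceriotti, Completeness of atomic structure representations, APL Mach. Learn. \textbf{2}, 016110 (2024), arXiv:2302.14770.
\bibitem{derksen} H. Derksen, Polynomial bounds for rings of invariants, Proc. Amer. Math. Soc. \textbf{129}, 955 (2001).
\bibitem{dym} N. Dym and S. J. Gortler, Low-dimensional invariant embeddings for universal geometric learning, Found. Comput. Math. \textbf{25}, 375 (2025).
\bibitem{kakarala} R. Kakarala, The bispectrum as a source of phase-sensitive invariants for Fourier descriptors: A group-theoretic approach, J. Math. Imaging Vis. \textbf{44}, 341 (2012).
\bibitem{edidin} D. Edidin and M. Satriano, Orbit recovery for band-limited functions, arXiv:2306.00155.
\bibitem{bendory} T. Bendory, D. Edidin, J. Katz, and S. Kreymer, Orbit recovery for spherical functions, arXiv:2508.02674.
\bibitem{dk} H. Derksen and G. Kemper, \emph{Computational Invariant Theory} (Springer, Berlin, 2002).
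\bibitem{bredon} G. E. Bredon, \emph{Introduction to Compact Transformation Groups} (Academic Press, New York, 1972).
\bibitem{varshalovich} D. A. Varshalovich, A. N. Moskalev, and V. K. Khersonskii, \emph{Quantum Theory of Angular Momentum} (World Scientific, Singapore, 1988), Chap.~8.
\bibitem{wehlau} D. L. Wehlau, Constructive invariant theory for tori, Ann. Inst. Fourier \textbf{43}, 1055 (1993).
\bibitem{makam} H. Derksen and V. Makam, An exponential lower bound for the degrees of invariants of cubic forms and tensor actions, Adv. Math. \textbf{368}, 107136 (2020).
\bibitem{berezin} F. A. Berezin, General concept of quantization, Commun. Math. Phys. \textbf{40}, 153 (1975).
\bibitem{simon} B. Simon, The classical limit of quantum partition functions, Commun. Math. Phys. \textbf{71}, 247 (1980).
\bibitem{bandeira} A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. S. Wein, Estimation under group actions: Recovering orbits from invariants, Appl. Comput. Harmon. Anal. \textbf{66}, 236 (2023).
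\bibitem{hordan} S. Hordan, H. Derksen, M. Petrache, and N. Dym, Degree bounds for separating polynomial and neural invariants for point clouds, arXiv:2610.26612.
\bibitem{abbott} J. W. Abbott \emph{et al.}, Unconstrained learning of equivariant atomistic properties, arXiv:2610.31183.
\bibitem{seymour} P. D. Seymour and T. Zaslavsky, Averaging sets: A generalization of mean values and spherical designs, Adv. Math. \textbf{52}, 213 (1984).
\end{thebibliography}

\end{document}
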